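# The Price of Nonnegativity in the Higher-Order SVD of Contingency Tables

Claude

*Autonomous unpublished manuscript*

If every unfolding of a tensor has rank $m$, the higher-order singular value decomposition reproduces the tensor with a core of side $m$. Latent variable models for categorical data require the core and the loadings to be nonnegative. We ask how large the core must then be as the number $p$ of variables grows. For every $m\ge3$ and any fixed accuracy in total variation, the worst-case side is of exact order $p^{(m-2)/2}$, however many categories the variables have. Below this threshold, the worst-case Kullback–Leibler error of a core of side $k$ is of exact order $pk^{-2/(m-2)}$. Simplex factor and latent class models need $p^{(m-2)p/2}e^{O(p)}$ components to reach a small fixed error. Rank two costs nothing, but when the unfoldings are only close to rank two in total variation, a side of $p^{1/4+o(1)}$ is necessary and sufficient.

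KEY WORDS: Convex order; Latent class; Multilinear rank; Nonnegative Tucker decomposition; Polytope approximation; Simplex factor model.

## 1. INTRODUCTION

The joint distribution of categorical variables $y=(y_1,\ldots,y_p)$, with $y_j\in\{1,\ldots,d_j\}$, is a probability tensor, and latent variable models correspond to nonnegative decompositions of it. Latent class models (Dunson and Xing 2009) give a PARAFAC decomposition. Bhattacharya and Dunson (2012) showed that their simplex factor model gives a nonnegative higher-order singular value decomposition (HOSVD). They defined the nonnegative HOSVD rank as the smallest side of a nonnegative core, and argued for parsimony by comparing it with the nonnegative PARAFAC rank.

The ordinary HOSVD is useful because it works one variable at a time. The side of the core is the largest rank of an unfolding, and the squared error of truncation is at most the sum of the squared errors for the individual unfoldings (De Lathauwer, De Moor, and Vandewalle 2000). It is natural to ask how much of this survives for probability models. If each variable interacts with the others through only $m$ dimensions, how many latent states per variable does a model need?

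Zhou et al. (2015) studied the nonnegative ranks of the unfoldings, and Alexandrov et al. (2019) showed by example that cones chosen for the separate unfoldings need not combine into one decomposition. Cohen, Comon, and Gillis (2017) gave evidence that modewise procedures may require cones with very many extreme rays. Johndrow, Bhattacharya, and Dunson (2017) bounded nonnegative ranks under a different hypothesis, the sparsity of a log-linear model.

The closest quantitative results come from other fields. Kartowsky and Tal (2017) proved that the outputs of a channel with $m$ inputs can be merged into $k$ groups at a loss of $O(k^{-2/(m-1)})$ in mutual information, and that order is optimal for channels. When the unfoldings have nonnegative rank $m$, applying this to each variable gives a core of side $O(p^{(m-1)/2})$. In the other direction, Buhrman et al. (2006) showed that noisy $p$-party Greenberger–Horne–Zeilinger (GHZ) correlations with $p^{1/6}$ settings require order $p\log p$ bits to simulate classically.

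This article determines the sharp order, which to our knowledge has not been considered. The upper bound saves one dimension over merging and assumes only that the ordinary ranks are small. The matching lower bound holds even when the nonnegative ranks are small. We also find the sharp exponent for tables that are approximately of rank two. Proofs are in the Appendix.

## 2. MODELS AND NOTATION

### 2.1 Three Latent Variable Models

Let $\mathsf{HS}_k$ be the set of probability tensors
$$
\pi_{c_1\ldots c_p}=\sum_{h_1=1}^k\cdots\sum_{h_p=1}^k g_{h_1\ldots h_p}\prod_{j=1}^p\lambda^{(j)}_{h_jc_j},\tag{1}
$$
where the core $g$ is a probability tensor and the loadings $\lambda_h^{(j)}$ are probability vectors. The simplex factor model $\mathsf{SF}_k$ takes $g_{h_1\ldots h_p}=E(\eta_{h_1}\cdots\eta_{h_p})$ for a random probability vector $\eta$, whose distribution we leave unrestricted. Given $\eta$, the $y_j$ are then independent with laws $\sum_h\eta_h\lambda_h^{(j)}$. The latent class model $\mathsf{PF}_k$ has a diagonal core. Treating each cell of the core as a class (see Erosheva, Fienberg, and Joutard 2007) gives the last inclusion in
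$$
\mathsf{PF}_k\subset\mathsf{SF}_k\subset\mathsf{HS}_k\subset\mathsf{PF}_{k^p}.\tag{2}
$$
We write $\mathrm{TV}_k(\pi)$ and $\mathrm{KL}_k(\pi)$ for the infima, over $\tilde\pi\in\mathsf{HS}_k$, of $\mathrm{TV}(\pi,\tilde\pi)=\frac12\|\pi-\tilde\pi\|_1$ and $\mathrm{KL}(\pi\|\tilde\pi)=\sum\pi\log(\pi/\tilde\pi)$.

### 2.2 Relationship With Unfoldings

The $j$th unfolding $\pi_{(j)}$ is the two-way table with rows indexed by $y_j$ and columns by the remaining variables $y_{-j}$. Let $\mathsf R_{m,p}$ be the set of $p$-way probability tensors, of any dimensions, whose unfoldings all have rank at most $m$. Let $\mathsf R^+_{m,p}\subset\mathsf R_{m,p}$ be the corresponding set for nonnegative rank. Thus $\pi\in\mathsf R^+_{m,p}$ when, for each $j$ separately, some latent variable with $m$ states makes $y_j$ conditionally independent of $y_{-j}$.

For a $d_j\times d_j$ matrix $M_j$, let $M_jT$ be the tensor with $j$th unfolding $M_jT_{(j)}$. Matrices acting on different variables commute. Factoring each matrix and rescaling gives a fact that we use repeatedly:

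(F) If $T\ge0$ and every $M_j\ge0$ has nonnegative rank at most $k$, then $M_1\cdots M_pT$ is a multiple of an element of $\mathsf{HS}_k$.

For example, the rows of a nonnegative matrix of rank two are nonnegative combinations of two of those rows (Cohen and Rothblum 1993). For $\pi\in\mathsf R_{2,p}$ there are therefore matrices of nonnegative rank at most two with $M_j\pi=\pi$, and so $\mathsf R_{2,p}\subset\mathsf{HS}_2$.

## 3. APPROXIMATION RATES

### 3.1 A Nonnegative Truncation Algorithm

Let $m\ge3$ and $n=m-1$. We allow the rank condition to hold approximately. Suppose that for each $j$ there is a probability tensor $\sigma_j$, with the same $j$th margin as $\pi$, such that
$$
\operatorname{rank}\,(\sigma_j)_{(j)}\le m,\qquad e^{-\Delta_j}\sigma_j\le\pi\le e^{\Delta_j}\sigma_j.\tag{3}
$$
For $\pi\in\mathsf R_{m,p}$, take $\sigma_j=\pi$ and $\Delta_j=0$.

Fix $j$, put $\mu_c=\mathrm{pr}(y_j=c)$, and delete categories with $\mu_c=0$. Let $x_c$ be the law of $y_{-j}$ given $y_j=c$ under $\sigma_j$. The points $x_c$ lie in an affine space of dimension at most $n$. Merging categories approximates every one of these points. We only need to enclose them after slight shrinkage, which is a problem about an $(n-1)$-dimensional boundary. The next lemma adapts the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975).

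*Lemma 3.1.* Let $X$ be a finitely supported random vector with mean $o$ in an affine space of dimension at most $n$, and let $0<\delta\le1$. The convex hull of its support contains a polytope $P\ni o$ with at most $2n(72n^{3/2}/\delta)^{(n-1)/2}$ vertices such that $\mathrm{pr}\{(1-\delta)X+\delta o\in P\}\ge3/4$.

The categories that are missed are rare, so they can be handled recursively with a larger tolerance. Take $0<\delta\le1/4$, put $\delta_i=2^i\delta$, and let $s\ge0$ be the first index with $\delta_s\ge1/8$. Note that $\delta_s\le1/4$.

*Step 1.* Let $A_0$ contain all categories, and write $o_i$ for the mean of $x_{y_j}$ given $y_j\in A_i$. For $i<s$, apply Lemma 3.1 to this conditional law with tolerance $\delta_i$, obtaining $P_i$. Set
$$
A_{i+1}=\{c\in A_i:(1-\delta_i)x_c+\delta_io_i\notin P_i\}.
$$
If some $A_i$ is empty, so are the later ones. The level $i(c)$ is the largest $i\le s$ with $c\in A_i$.

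*Step 2.* Put $w_j(c)=1-2\delta_{i(c)}$. Let $D_j$ have entries $\mu_c/\mu(A_s)$ when $c,c'\in A_s$, and $1(c=c')$ otherwise. With $i=i(c)$, define
$$
W_j(c,c')=w_j(c)D_j(c,c')+\delta_i\frac{\mu_c}{\mu(A_i)}\,1(i<s,\ c'\in A_i).\tag{4}
$$

*Step 3.* Write the rows of $W_j(\sigma_j)_{(j)}$ as nonnegative combinations of $o_s$ and the vertices of the $P_i$. Write these points in turn as nonnegative combinations of the rows of $(\sigma_j)_{(j)}$. The product of the two coefficient matrices is a matrix $M_j\ge0$ with $M_j\sigma_j=W_j\sigma_j$.

*Step 4.* After doing this for every $j$, normalize $M_1\cdots M_p\pi$.

*Theorem 3.2.* There is an absolute constant $C$ such that, under (3), for all $m\ge3$ and $k\ge1$,
$$
\max\{\mathrm{TV}_k(\pi),\mathrm{KL}_k(\pi)\}\le7\sum_{j=1}^p\Delta_j+Cm^{5/2}\,p\,k^{-2/(m-2)}.
$$

The first term plays the role of the truncation error of the ordinary HOSVD, and the second is the cost of nonnegativity. The bound involves neither the $d_j$ nor the smallest cell probability.

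### 3.2 Lower Bounds

Suppose that each $y_j$ is one of $d$ equally spaced angles, where $3\le d\le4\sqrt p$, and that
$$
\pi(y)=d^{-p}\{1+\tfrac12\cos(y_1+\cdots+y_p)\}.\tag{5}
$$
This is a noisy GHZ-type correlation. As a function of $y_j$, it is a nonnegative combination of three fixed translates of $1+\cos y_j$, so $\pi\in\mathsf R^+_{3,p}$. However, a product distribution correlates with the cosine only if its $p$ circular variances have a bounded sum. Most angles must then be resolved to within order $p^{-1/2}$. Lemma A.1, with $\gamma=1/4$, shows that $\mathrm{TV}_k(\pi)\ge1/32$ unless $k$ is at least a fixed fraction of $d$.

Replacing the circle by a sphere extends the example to every rank.

*Theorem 3.3.* For each $m\ge3$ there are constants $a,c>0$ with the following properties.

(i) For every $p$, some $\pi\in\mathsf R^+_{m,p}$ is at total variation distance at least $c$ from $\mathsf{SF}_K$ for all $K\le\{ap^{(m-2)/2}\}^p$.

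(ii) For every $p$ and $1\le k\le ap^{(m-2)/2}$, some $\pi\in\mathsf R^+_{m,p}$ satisfies
$$
\mathrm{KL}_k(\pi)\ge c\,p\,k^{-2/(m-2)},\qquad \mathrm{TV}_k(\pi)\ge1-2\exp\{-c\,p\,k^{-2/(m-2)}\}.
$$

Hence the second term in Theorem 3.2 has the right order for $\mathrm{KL}_k$ throughout this range.

### 3.3 The Number of Factors

Let $r^\epsilon_{\mathrm{HS}}(\pi)$ be the least $k$ such that $\mathrm{TV}(\pi,\tilde\pi)<\epsilon$ for some $\tilde\pi\in\mathsf{HS}_k$. Define $r^\epsilon_{\mathrm{SF}}$ and $r^\epsilon_{\mathrm{PF}}$ similarly. By (2), $r^\epsilon_{\mathrm{SF}}\le r^\epsilon_{\mathrm{PF}}\le(r^\epsilon_{\mathrm{HS}})^p$, so the two theorems give all three rates.

*Corollary 3.4.* Fix $m\ge3$, and take suprema over either $\mathsf R_{m,p}$ or $\mathsf R^+_{m,p}$. For every fixed $\epsilon\in(0,1)$,
$$
\sup r^\epsilon_{\mathrm{HS}}\asymp p^{(m-2)/2}.
$$
For every sufficiently small fixed $\epsilon>0$,
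$$
(\sup r^\epsilon_{\mathrm{SF}})^{1/p}\asymp(\sup r^\epsilon_{\mathrm{PF}})^{1/p}\asymp p^{(m-2)/2}.
$$
The implied constants depend only on $m$ and $\epsilon$.

The rate for simplex factors is unchanged if $\eta$ must be Dirichlet, because latent class models are limits of Dirichlet simplex factor models (Bhattacharya and Dunson 2012, proposition 2.2). In the worst case, therefore, a polynomial number of states is achievable with an unrestricted core, while the exchangeable core of a simplex factor model has the same rate as a diagonal one.

## 4. TABLES OF APPROXIMATE RANK TWO

Condition (3) controls the relative error in every cell. Total variation is a weaker measure of closeness to low rank, and it changes the answer. Let $e_j(\pi)$ be the total variation distance from $\pi$ to the probability tensors whose $j$th unfolding has rank at most two, and put $e(\pi)=\sum_je_j(\pi)$. By Section 2.2, two states suffice when $e(\pi)=0$.

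*Theorem 4.1.* (i) There is an absolute constant $C$ such that, for every $\pi$ and $0<\delta\le1/16$,
$$
\mathrm{TV}_k(\pi)\le C\{e(\pi)+p\delta\}\quad\text{whenever}\quad k\ge C\delta^{-1/4}\log^2(1/\delta).
$$

(ii) For every $B>0$ there is $c_B>0$ such that, for all large $p$, some $p$-way table has $e(\pi)\le p^{-B}$ and $\mathrm{TV}_k(\pi)\ge1/128$ for all $k\le c_B(p/\log p)^{1/4}$.

Taking $\delta$ to be a small multiple of $1/p$ shows that the exponent $1/4$ is sharp. The construction for (i) reweights the categories by a relative amount of order $\sqrt\delta$, which leaves room for a much coarser set of latent states. The product of the $p$ weights is nearly a martingale, so the total cost is of order $p\delta$ rather than $p\sqrt\delta$.

## 5. DISCUSSION

A contingency table can be compressed one variable at a time without losing its probabilistic interpretation. The cost is polynomial in the number of variables, with an exponent determined by the ranks of the unfoldings. The tables that attain it have interactions of high order, and much smaller cores may suffice under additional structure.

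Three questions remain. We have not optimized the dependence on $m$ in Theorem 3.3, whose constants are very small. We do not claim that Theorem 3.2 is sharp for $k$ much larger than $p^{(m-2)/2}$. Finally, we have not determined the analogue of Theorem 4.1 for $m\ge3$.

## APPENDIX

### Proof of Lemma 3.1

The bound increases with $n$ and dimension zero is trivial, so assume that $o=0$ and that $X$ spans $\mathbb R^n$. By Auerbach's lemma, there are coordinates in which
$$
\|\theta\|_\infty\le E|\langle\theta,X\rangle|\le\|\theta\|_1\quad\text{for all }\theta.
$$
Write $|\cdot|$ for the Euclidean norm. Then $E|X|\le n$, so $|X|\le R=4n$ with probability at least $3/4$. For unit $\theta$, we have $E\langle\theta,X\rangle_+\ge r=1/(2\sqrt n)$, so the convex hull of the support contains the ball of radius $r$. Let $\mathcal K$ be the intersection of this hull with the ball of radius $R$. It suffices to find $P$ with $(1-\delta)\mathcal K\subset P\subset\mathcal K$.

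Put $\zeta=(r\delta/R)^{1/2}$. By volume comparison, the sphere of radius $2R$ has a $2R\zeta$-net with at most $2n(3/\zeta)^{n-1}$ points, which is the stated bound. Let $P$ be the convex hull of their nearest points in $\mathcal K$.

Given a unit vector $\theta$, let $x$ maximize $\langle\theta,\cdot\rangle$ on $\mathcal K$. Choose $t\ge R$ with $v=x+t\theta$ on the sphere. Let $v'$ be a net point within $2R\zeta$ of $v$, and let $x'$ be its nearest point in $\mathcal K$. Since $\langle v'-x',x-x'\rangle\le0$,
$$
t\langle\theta,x-x'\rangle\le\langle v-v',x-x'\rangle-|x-x'|^2\le|v-v'|^2/4\le R^2\zeta^2.
$$
Hence $\langle\theta,x-x'\rangle\le r\delta\le\delta\langle\theta,x\rangle$. This holds for every $\theta$, so $P\supset(1-\delta)\mathcal K$. ∎

### Proof of Theorem 3.2

Put $\Delta=\sum_j\Delta_j$ and $\delta=72m^{3/2}(7m/k)^{2/(m-2)}$. Since $(7m)^{2/(m-2)}$ is bounded, it suffices to bound both errors by $7\Delta+8mp\delta$. Suppose first that $\delta\le1/4$, and run the algorithm.

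*Number of states.* For a category of level $i<s$, the corresponding row of $W_j(\sigma_j)_{(j)}$ is $\mu_c$ times
$$
(1-2\delta_i)x_c+\delta_io_i=\frac{1-2\delta_i}{1-\delta_i}\{(1-\delta_i)x_c+\delta_io_i\}+\frac{\delta_i^2}{1-\delta_i}\,o_i,
$$
which lies in the cone generated by $P_i$. A row of level $s$ is a positive multiple of $o_s$. Thus Step 3 is possible, and $M_j$ has nonnegative rank at most
$$
1+\sum_{i\ge0}2n(72n^{3/2}/\delta_i)^{(n-1)/2}\le7m(72m^{3/2}/\delta)^{(m-2)/2}=k.
$$
By (F), the output $\tilde\pi$ belongs to $\mathsf{HS}_k$.

*A pointwise bound.* By (4), a column of $W_j$ of level $l$ has sum at most $1-2\delta_l+\sum_{i\le l}\delta_i\le1$. Hence $W_1\cdots W_p\pi$ has mass at most one. From (3) and $M_j\sigma_j=W_j\sigma_j$,
$$
e^{-2\Delta_j}W_j\pi\le M_j\pi\le e^{2\Delta_j}W_j\pi.
$$
Matrices for different variables commute and preserve inequalities. Replacing them one at a time shows that $M_1\cdots M_p\pi$ is within a factor $e^{2\Delta}$ of $W_1\cdots W_p\pi$ in every cell. With $\pi'=D_1\cdots D_p\pi$, it follows that
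$$
\tilde\pi(y)\ge e^{-4\Delta}\,\pi'(y)\prod_jw_j(y_j).\tag{A.1}
$$
The law $\pi'$ is obtained from $\pi$ by independently redrawing each $y_j$ that falls in its set $A_s$, using its margin conditioned on that set. It has the same univariate margins as $\pi$.

*Total variation.* Lemma 3.1 gives $\mu(A_i)\le4^{-i}$. Therefore
$$
\mu(A_s)\le2^{-s}\le8\delta,\qquad E\{1-w_j(y_j)\}\le\sum_i2\delta_i4^{-i}\le4\delta.
$$
Thus $\mathrm{TV}(\pi,\pi')\le8p\delta$, and (A.1) gives $\mathrm{TV}(\pi',\tilde\pi)\le4\Delta+4p\delta$.

*Kullback–Leibler divergence.* Let $\bar y_j$ be $y_j$ with the categories in $A_s$ merged. With $H$ denoting entropy and $I$ mutual information under $\pi$, the chain rule gives
$$
\mathrm{KL}(\pi\|\pi')=\sum_jH(y_j\mid\bar y_j)-H(y\mid\bar y)\le\sum_jI(y_j;y_{-j}\mid\bar y_j).\tag{A.2}
$$
By Jensen's inequality, the mutual information of a two-way table $T$ is at most $\log\chi(T)$, where $\chi(T)=\sum T_{ab}^2/(T_{a+}T_{+b})$. The matrix with entries $T_{ab}/(T_{a+}T_{+b})^{1/2}$ has singular values at most one, so $\chi(T)\le\operatorname{rank}T$. By (3), the subtable of $\pi_{(j)}$ with rows in $A_s$ therefore has $\chi\le me^{3\Delta_j}$. The $j$th term of (A.2) is thus at most $\mu(A_s)(\log m+3\Delta_j)$.

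Since $w_j\ge1/2$, we also have $E\{-\log w_j(y_j)\}\le8\delta$. Now (A.1) yields
$$
\mathrm{KL}(\pi\|\tilde\pi)\le(8p\delta\log m+3\Delta)+4\Delta+8p\delta\le7\Delta+8mp\delta.
$$

If $\delta>1/4$, use the product of the margins. The total variation bound is trivial, and (A.2) with all categories merged bounds the divergence by $p\log m+3\Delta$. ∎

### A Testing Lemma

As in the rectangle bound of Buhrman et al. (2006), we show that a product distribution either is nearly uncorrelated with the signal or puts substantial mass on few cells.

*Lemma A.1.* For $n\ge2$ and $0<\gamma\le1$ there is $a=a(n,\gamma)\in(0,1)$ with the following property. Let $U\subset\mathbb R^n$ be a set of unit vectors at mutual distances at least $q^{-1/2}$. Let $F$ be a $q$-linear form with $|F(x_1,\ldots,x_q)|\le\prod_j|x_j|$. Let $\pi$ be a law on $U^q$ with $\pi\le2|U|^{-q}$ and $E_\pi F\ge\gamma$. For any loadings $\lambda_h^{(j)}$ on $U$ with $h\le K\le(a|U|)^q$, there is $\varphi:U^q\to[-3,1]$ such that
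$$
E_\pi\varphi\ge3\gamma/4,\qquad E_\eta\varphi\le\gamma/4\quad\text{for every probability vector }\eta.
$$
Here $E_\eta$ refers to the product of the laws $\sum_h\eta_h\lambda_h^{(j)}$. In particular, $\pi$ is at total variation distance at least $\gamma/8$ from $\mathsf{SF}_K$.

*Proof.* Put
$$
b=2\log(4/\gamma),\qquad\beta=\sum_{l\ge0}(2l+3)^ne^{-l^2},\qquad a=\gamma/(16\beta e^{4b}).
$$
Let $v_{hj}$ be the mean of $\lambda_h^{(j)}$. Let $G$ be the set of $u\in U^q$ such that $\sum_j|u_j-v_{hj}|^2\le4b$ for some $h$, and take $\varphi=F-2\cdot1_G$.

A ball of radius $(l+1)q^{-1/2}$ contains at most $(2l+3)^n$ points of $U$. Hence $\sum_{u\in U}e^{-q|u-v|^2}\le\beta$ for every $v$, and $|G|\le K(\beta e^{4b})^q$. This gives $\pi(G)\le2(\gamma/16)^q\le\gamma/8$, which proves the first inequality.

Given $\eta$, put $x_j=\sum_h\eta_hv_{hj}$ and $V=\sum_j(1-|x_j|^2)$. If $V\ge b$, then
$$
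E_\eta\varphi\le F(x_1,\ldots,x_q)\le e^{-V/2}\le\gamma/4.
$$
If $V<b$, then
$$
\sum_h\eta_hE_\eta\sum_j|u_j-v_{hj}|^2\le\sum_h\eta_h\sum_j(2-2\langle x_j,v_{hj}\rangle)=2V<2b.
$$
Markov's inequality, applied for a suitable $h$, shows that $G$ has probability at least $1/2$. Hence $E_\eta\varphi\le0$. The last assertion follows by averaging over $\eta$. ∎

### Proof of Theorem 3.3

Let $n=m-1$, $\gamma=2^{-n}/n$ and $a=a(n,\gamma)$. For $q\ge1$, choose $U$ maximal among the $q^{-1/2}$-separated subsets of the unit sphere with $U=-U$. Balls of radius $q^{-1/2}$ about its points cover the sphere. Their projections cover the unit ball of $\mathbb R^{n-1}$, so $|U|\ge q^{(m-2)/2}$.

We use anticommuting matrices, a device familiar from Tsirelson (1980). Let
$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Gamma(x)=\sum_{i=1}^nx_i\,Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(n-i)}.
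$$
The matrix $\Gamma(x)$ is symmetric and $\Gamma(x)^2=|x|^2I$. For a fixed unit vector $v\in\mathbb R^{2^n}$, the vector $\Gamma(x_1)\cdots\Gamma(x_q)v$ therefore has length $\prod_j|x_j|$. One of its coordinates, say $F$, has mean square at least $2^{-n}$ under the uniform law on $U^q$. It has mean zero because $U=-U$. Thus
$$
\pi_q(u)=|U|^{-q}\{1+F(u)/n\}
$$
is a probability tensor satisfying the hypotheses of Lemma A.1.

Every column of every unfolding of $\pi_q$ is proportional to $u\mapsto1+\langle t,u\rangle$ for some $|t|\le1/n$. A regular simplex with unit vertices $t_1,\ldots,t_m$ contains the ball of radius $1/n$. Each column is therefore a nonnegative combination of the $m$ nonnegative functions $1+\langle t_h,u\rangle$, so $\pi_q\in\mathsf R^+_{m,q}$. Taking $q=p$ proves (i).

For (ii), put $q=\lceil(k/a)^{2/(m-2)}\rceil\le p$ and
$$
L=\lfloor p/q\rfloor\ge\tfrac14\,p\,(a/k)^{2/(m-2)}.
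$$
Let $\pi$ consist of $L$ independent blocks with law $\pi_q$, with any remaining variables independent of everything else. Then $\pi\in\mathsf R^+_{m,p}$.

Consider any $\tilde\pi\in\mathsf{HS}_k$. Given its latent indices, the blocks are independent, and each follows one of $k^q\le(a|U|)^q$ product laws. Lemma A.1 supplies a test for each block. Let $S$ be the sum of the $L$ tests. Hoeffding's inequality, applied under $\pi$ and conditionally under $\tilde\pi$, gives
$$
\pi(S\le L\gamma/2)\le e^{-L\gamma^2/128},\qquad\tilde\pi(S>L\gamma/2)\le e^{-L\gamma^2/128}.
$$
This proves the total variation bound. The variational inequality for relative entropy and Hoeffding's lemma give, with $t=\gamma/8$,
$$
\mathrm{KL}(\pi\|\tilde\pi)\ge tE_\pi S-\log E_{\tilde\pi}e^{tS}\ge L(t\gamma/2-2t^2)=L\gamma^2/32.\qquad∎
$$

### Proof of Theorem 4.1(i)

Fix $j$ and let $\sigma$ attain $e_j=e_j(\pi)$. Write the rows of $\sigma_{(j)}$ as $\mu_c\{x_cv_1+(1-x_c)v_2\}$, where $v_1,v_2$ are probability vectors and $x_c\in[0,1]$. We first construct $M_j\ge0$, of nonnegative rank $O\{\delta^{-1/4}\log^2(1/\delta)\}$, with column sums $\phi_j(c)$ such that
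$$
\|(M_j-I)\sigma\|_1\le6\delta,\qquad0\le\phi_j\le2,\qquad\sum_c\mu_c\{\phi_j(c)-1\}^2\le20\delta.\tag{A.3}
$$
Categories with $\mu_c=0$ receive zero rows and columns.

*Matrices from the convex order.* For a measure $\lambda$ on $[0,1]$, put $u_\lambda(t)=\int|x-t|\,d\lambda(x)$. A measure on the categories is regarded as one on $[0,1]$ through $c\mapsto x_c$. For probability measures with equal means, $u_\lambda\le u_\nu$ is the convex order, and it holds exactly when there is a two-step martingale with margins $\lambda,\nu$ (Strassen 1965; Shaked and Shanthikumar 2007, sec. 3.A).

Suppose that $\lambda,\nu,\lambda^*$ have equal masses and means, that $u_\lambda\le u_\nu\le u_{\lambda^*}$, and that $\nu$ has $s$ atoms. Composing the two martingale couplings gives a measure $J(c,c')$ with margins $\lambda,\lambda^*$ and nonnegative rank at most $s$, with $\sum_{c'}J(c,c')x_{c'}=\lambda_cx_c$. The matrix $M(c,c')=J(c,c')/\mu_{c'}$ then has column sums $\lambda^*/\mu$ and satisfies
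$$
M\mu=\lambda,\qquad M(x\mu)=x\lambda.\tag{A.4}
$$

*Cutting $\mu$ into pieces.* Lay the categories along $(0,1)$ in increasing order of $x_c$, with lengths $\mu_c$. Cut into blocks at the points $2^{-i}$ and $1-2^{-i}$, $i\ge1$. Adjacent blocks have masses within a factor two. Discard the blocks of mass less than $\delta$, whose total mass is at most $4\delta$.

For a retained block, let $\ell$ and $r$ be the means of $x$ over its two neighbors, whether retained or not. On the block, $x\in[\ell,r]$. Divide $[\ell,r]$ dyadically into two end intervals of length at most $\delta$ and $O\{\log(1/\delta)\}$ inner intervals, each no longer than its distance from $\{\ell,r\}$. Altogether this cuts the retained mass into $O\{\log^2(1/\delta)\}$ pieces $\lambda$. Write $|\lambda|$ for the mass of a piece, and ignore empty pieces.

For an end piece, use the rank-one matrix $\lambda_c\lambda_{c'}/(|\lambda|\mu_{c'})$ and set $\lambda^*=\lambda$. The first identity in (A.4) holds exactly, and the second holds up to an $L_1$ error of $\delta|\lambda|$.

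For a piece on an inner interval of length $h$, put $\kappa=\sqrt\delta$ and $\lambda^*=(1-\kappa)\lambda+\kappa\rho$. Here $\rho$ is the mixture of the two neighboring blocks having the same mass and mean as $\lambda$. Splitting a unit mass at $x$ between $\ell$ and $r$, preserving its mean, raises $u(t)$ by
$$
2\{\min(x,t)-\ell\}\{r-\max(x,t)\}/(r-\ell)\qquad(\ell\le t\le r),\tag{A.5}
$$
and leaves it unchanged elsewhere. This is at least $2h/3$ when $x$ and $t$ lie in the inner interval. By Jensen's inequality, $u_{\lambda^*}-u_\lambda$ is therefore nonnegative everywhere and at least $2\kappa h|\lambda|/3$ on the interval.

Let $N=\lceil\kappa^{-1/2}\rceil$. Choose at most $2N$ knots, including the endpoints of the interval, so that every open gap has length at most $h/N$ and $\lambda$-mass at most $|\lambda|/N$. Form $\nu$ by splitting each point of $\lambda$ between the adjacent knots, preserving its mean. Applying (A.5) to a gap shows that $0\le u_\nu-u_\lambda\le h|\lambda|/(2N^2)$, and the difference vanishes outside the interval. Hence $u_\lambda\le u_\nu\le u_{\lambda^*}$, and (A.4) holds for a matrix of nonnegative rank at most $2N$.

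Let $M_j$ be the sum of the matrices of all the pieces. The discarded blocks contribute at most $4\delta$ to $\|(M_j-I)\sigma\|_1$, and the end pieces at most $2\delta$. Viewed on $(0,1)$, the sum of the $\lambda^*$ has density in $[1-\kappa,1+4\kappa]$ on retained blocks and in $[0,4\kappa]$ on the others. Each $\phi_j(c)$ is an average of this density. Since $\kappa\le1/4$, Jensen's inequality completes (A.3).

*Combining the variables.* As $\|\pi-\sigma\|_1=2e_j$, (A.3) implies
$$
\xi_j:=\|(M_j-I)\pi\|_1\le6\delta+6e_j,\qquad\omega_j:=E_\pi\{\phi_j(y_j)-1\}^2\le20\delta+e_j.
$$
Put $\Phi_j=\prod_{i\le j}\phi_i(y_i)$. Let $\tau$ be the first $j$ with $\Phi_j>2$, or $\infty$ if there is none. Define $T_j=M_1\cdots M_j(\pi1_{\tau>j})$, so that $T_0=\pi$. The event $\{\tau\ge j\}$ depends only on earlier variables, whence
$$
T_j-T_{j-1}=M_1\cdots M_{j-1}\{1_{\tau\ge j}(M_j-I)\pi\}-M_1\cdots M_j(\pi1_{\tau=j}).
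$$
For any tensor $T$ we have $\|M_1\cdots M_iT\|_1\le\sum_y\Phi_i(y)|T(y)|$. Therefore
$$
\|T_p-\pi\|_1\le2\sum_j\xi_j+4\,\pi(\tau\le p).
$$
If $f$ depends only on $y_{-j}$, then $|E_\pi\{f(\phi_j-1)\}|\le\|f\|_\infty\xi_j$. Consequently
$$
\begin{aligned}
\pi(\tau\le p)&\le E_\pi(\Phi_{\min(\tau,p)}-1)^2\\
&=\sum_jE_\pi\big[1_{\tau\ge j}\{2\Phi_{j-1}(\Phi_{j-1}-1)(\phi_j-1)+\Phi_{j-1}^2(\phi_j-1)^2\}\big]\\
&\le4\sum_j(\xi_j+\omega_j).
\end{aligned}
$$
Thus $\|T_p-\pi\|_1\le124\,e(\pi)+428\,p\delta$. If $T_p=0$, the claim is trivial. Otherwise, normalizing $T_p$ at most doubles this error and, by (F), gives an element of $\mathsf{HS}_k$. ∎

### Proof of Theorem 4.1(ii)

Let $\theta=\{2(B+2)p\log p\}^{-1/4}$, and let $\mathcal X$ be the set of multiples of $2/\sqrt p$ in $[-\theta,\theta]$. Then $|\mathcal X|$ has order $(p/\log p)^{1/4}$. Identify $x\in\mathcal X$ with the unit vector $u(x)=(1+\mathrm ix)/|1+\mathrm ix|$ in $\mathbb C=\mathbb R^2$. For large $p$, these vectors are $p^{-1/2}$-separated.

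With probabilities and expectations taken under the uniform law on $\mathcal X^p$, put
$$
F=\operatorname{Im}\prod_ju(x_j),\qquad\Lambda=\sum_j\big(\log|1+\mathrm ix_j|-E\log|1+\mathrm ix_j|\big).
$$
The function $e^\Lambda F$ is a constant multiple of $\operatorname{Im}\prod_j(1+\mathrm ix_j)$, so it is affine in each variable. Each summand of $\Lambda$ has range at most $\theta^2/2$. Hoeffding's inequality gives $\mathrm{pr}(|\Lambda|>1/4)\le2p^{-B-2}$. Define
$$
\pi=|\mathcal X|^{-p}\{1+\tfrac14e^\Lambda F\,1(\Lambda\le1)\}.
$$
This is positive and at most $2|\mathcal X|^{-p}$. It sums to one because $F$ is odd and $\Lambda$ is even under $x\mapsto-x$.

Omitting the $j$th summand of $\Lambda$ inside the indicator gives, for large $p$, another probability tensor. It is affine in $x_j$, so its $j$th unfolding has rank at most two. It differs from $\pi$ only where $\Lambda>1/4$, and there by at most $|\mathcal X|^{-p}$ per cell. Hence $e(\pi)\le p^{-B}$.

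Finally, since $p\theta^2\to\infty$,
$$
EF^2=\tfrac12-\tfrac12\Big(E\frac{1-x_1^2}{1+x_1^2}\Big)^p\to\tfrac12.
$$
For large $p$ it follows that $E_\pi F\ge\frac14e^{-1/4}(EF^2-2p^{-B-2})\ge1/16$. Apply Lemma A.1 with $n=2$, $q=p$, $\gamma=1/16$ and $K=k^p$. By (2), $\mathrm{TV}_k(\pi)\ge1/128$ whenever $k\le a(2,1/16)\,|\mathcal X|$. ∎

## REFERENCES

Alexandrov, B., DeSantis, D., Manzini, G., and Skau, E. (2019), "Nonnegative Canonical Polyadic Decomposition With Rank Deficient Factors," arXiv:1909.07570.

Bhattacharya, A., and Dunson, D. B. (2012), "Simplex Factor Models for Multivariate Unordered Categorical Data," *Journal of the American Statistical Association*, 107, 362–377.

Bronshtein, E. M., and Ivanov, L. D. (1975), "The Approximation of Convex Sets by Polyhedra," *Siberian Mathematical Journal*, 16, 852–853.

Buhrman, H., Høyer, P., Massar, S., and Röhrig, H. (2006), "Multipartite Nonlocal Quantum Correlations Resistant to Imperfections," *Physical Review A*, 73, 012321; arXiv:quant-ph/0410139.

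Cohen, J. E., Comon, P., and Gillis, N. (2017), "Some Theory on Non-negative Tucker Decomposition," in *Latent Variable Analysis and Signal Separation*, Cham: Springer.

Cohen, J. E., and Rothblum, U. G. (1993), "Nonnegative Ranks, Decompositions, and Factorizations of Nonnegative Matrices," *Linear Algebra and Its Applications*, 190, 149–168.

De Lathauwer, L., De Moor, B., and Vandewalle, J. (2000), "A Multilinear Singular Value Decomposition," *SIAM Journal on Matrix Analysis and Applications*, 21, 1253–1278.

Dudley, R. M. (1974), "Metric Entropy of Some Classes of Sets With Differentiable Boundaries," *Journal of Approximation Theory*, 10, 227–236.

Dunson, D. B., and Xing, C. (2009), "Nonparametric Bayes Modeling of Multivariate Categorical Data," *Journal of the American Statistical Association*, 104, 1042–1051.

Erosheva, E., Fienberg, S., and Joutard, C. (2007), "Describing Disability Through Individual-Level Mixture Models for Multivariate Binary Data," *The Annals of Applied Statistics*, 1, 502–537.

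Johndrow, J. E., Bhattacharya, A., and Dunson, D. B. (2017), "Tensor Decompositions and Sparse Log-Linear Models," *The Annals of Statistics*, 45, 1–38.

Kartowsky, A., and Tal, I. (2017), "Greedy-Merge Degrading Has Optimal Power-Law," arXiv:1701.02119.

Shaked, M., and Shanthikumar, J. G. (2007), *Stochastic Orders*, New York: Springer.

Strassen, V. (1965), "The Existence of Probability Measures With Given Marginals," *The Annals of Mathematical Statistics*, 36, 423–439.

Tsirelson, B. S. (1980), "Quantum Generalizations of Bell's Inequality," *Letters in Mathematical Physics*, 4, 93–100.

Zhou, G., Cichocki, A., Zhao, Q., and Xie, S. (2015), "Efficient Nonnegative Tucker Decompositions: Algorithms and Uniqueness," *IEEE Transactions on Image Processing*, 24, 4990–5003.
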